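# A Short Convergence Proof for the Modified Two-Subgradient Extragradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Ye proved that their modified two-subgradient extragradient algorithm converges weakly for solvable, monotone, $L$-Lipschitz variational inequalities over a level set $\{c\le 0\}$ in Hilbert space. They assume that $c$ is convex with $K_1$-Lipschitz gradient, that Slater's condition holds, and that the operator $F$ satisfies $\|F\|\le K_2\|c'\|$ on the boundary. We give a short elementary proof under the same assumptions. It rests on the observation that the correction made by the second projection is normal to the half-space at the point produced by the first. The resulting inequality gives both the descent estimate and the optimality of weak cluster points. The proof covers every step-size $\lambda>0$ with $4\lambda^2L^2+\lambda K_1K_2<1$, a range that strictly contains the original one.

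**Keywords** variational inequality; two-subgradient extragradient algorithm; Popov's method; half-space projection; weak convergence

**MR(2020) Subject Classification** 65K15; 47J20; 47J25

## 1. Introduction

Let $H$ be a real Hilbert space, $F:H\to H$ a monotone $L$-Lipschitz mapping, and $C=\{x\in H:c(x)\le 0\}$ a level set of a smooth convex function $c$. We study the problem of finding $u\in C$ with

$$\langle F(u),z-u\rangle\ge 0,\quad \forall z\in C. \tag{1.1}$$

We write $S$ for its set of solutions and $P_D$ for the metric projection onto a closed convex set $D$.

Korpelevich's extragradient algorithm [1] uses two projections onto $C$ and two values of $F$ in each iteration. Censor, Gibali and Reich [2] replaced the second projection by a projection onto a half-space. He and Wu [3] also replaced the first, linearizing $c$ in the manner of Fukushima [4]. In another direction, Popov [5] saved one value of $F$ through the scheme

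$$\begin{cases} y_n=P_C(x_n-\lambda F(y_{n-1})),\\ x_{n+1}=P_C(x_n-\lambda F(y_n)),\end{cases} \tag{1.2}$$

and Malitsky and Semenov [6] used a half-space in its second line. Chen and Ye [7] combined these devices in the modified two-subgradient extragradient algorithm (MTSEGA)

$$\begin{cases} y_n=P_{C_n}(x_n-\lambda F(y_{n-1})),\\ x_{n+1}=P_{T_n}(x_n-\lambda F(y_n)),\end{cases} \tag{1.3}$$

whose half-spaces $C_n$ and $T_n$ are defined in Section 3. Their main result [7, Theorem 3.6] states that, under Assumption 2.3 below and with the constant $K$ defined there, $\{x_n\}$ converges weakly to a point of $S$ whenever

$$0<\lambda<\min\Big\{\frac1{L+2K},\frac1{3L}\Big\}. \tag{1.4}$$

The proof in [7], the only one known to us, has three main parts. The first adapts Popov's estimate (see [8, Section 4] for a recent account), which combines two projection inequalities and then absorbs the cross term $\langle F(y_{n-1})-F(y_n),x_{n+1}-y_n\rangle$. The second handles the infeasibility of $y_n$ through a multiplier theorem of He and Xu [9]. The third identifies weak cluster points by a separate computation, which uses the maximal monotonicity of the sum of $F$ and the normal cone operator of $C$.

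Our proof uses the fact that a half-space has the same normal direction at all its boundary points. The correction made by $P_{T_n}$ is therefore normal to $T_n$ at $y_n$, and this gives at once

$$\langle x_n-x_{n+1},z-y_n\rangle\le\lambda\langle F(z),z-y_n\rangle,\quad\forall z\in C.$$

This one inequality replaces the computations in the first and third parts. The cross term never arises, and maximal monotonicity is not needed. In place of the multiplier theorem, we test (1.1) along one explicit direction. Under Assumption 2.3 we obtain weak convergence whenever $\lambda>0$ and $4\lambda^2L^2+\lambda K<1$, which includes (1.4).

Several ingredients are borrowed. Deriving descent from an inequality of the above form is the mechanism of the hybrid proximal extragradient method of Solodov and Svaiter [10]. Monteiro and Svaiter [11] applied it to Korpelevich's algorithm through an enlargement of the normal cone; for a half-space no enlargement is required. Our treatment of the delayed term follows the analyses of (1.2) in [12, 13], the latter of which allows $\lambda<1/(2L)$. The idea of bounding $\langle F(u),u-y_n\rangle$ through $c(y_n)$ comes from [3, 7]. The two closing arguments, which we write out, are those of Minty [14] and Opial [15].

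Section 2 lists the textbook facts and the assumptions that we use. Section 3 contains the algorithm and the proof, and Section 4 closes with some comments.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. Every bounded sequence in $H$ has a weakly convergent subsequence. Beyond this, we need only the following two standard lemmas (see, e.g., [16]).

**Lemma 2.1** *Let $D\subseteq H$ be nonempty, closed and convex, and let $x,y,v\in H$.*

*(i) $p=P_D(x)$ if and only if $p\in D$ and $\langle x-p,z-p\rangle\le0$ for all $z\in D$.*

*(ii) $\|P_D(x)-P_D(y)\|\le\|x-y\|$.*

*(iii) If $T=\{z\in H:\langle v,z-y\rangle\le0\}$, then $P_T(y+v)=y$, and $P_T(x)=x-tv$ for some $t\ge0$.*

Part (iii) follows from (i), with $t=\max\{0,\langle v,x-y\rangle\}/\|v\|^2$ if $v\ne0$ and $t=0$ otherwise.

**Lemma 2.2** *If $c:H\to\mathbb R$ is convex and has a $K_1$-Lipschitz gradient $c'$, then*

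$$0\le c(y)-c(x)-\langle c'(x),y-x\rangle\le\frac{K_1}2\|y-x\|^2,\quad\forall x,y\in H. \tag{2.1}$$

Our hypotheses are those of [7].

**Assumption 2.3** *(H1) $S\neq\emptyset$.*

*(H2) For some $L>0$ and all $x,y\in H$, we have $\langle F(x)-F(y),x-y\rangle\ge0$ and $\|F(x)-F(y)\|\le L\|x-y\|$.*

*(H3) $C=\{x\in H:c(x)\le0\}$, where $c:H\to\mathbb R$ is convex, has a $K_1$-Lipschitz gradient $c'$, and is negative at some point.*

*(H4) For some $K_2>0$, we have $\|F(x)\|\le K_2\|c'(x)\|$ at every point $x$ of the boundary $\partial C$.*

We put $K=K_1K_2$.

## 3. Algorithm and its convergence

We begin by recalling MTSEGA. Its stopping test is treated in Remark 3.5.

**Algorithm 3.1** ([7]) Given $x_0,y_0\in H$ and $\lambda>0$, set $x_1=P_C(x_0-\lambda F(y_0))$ and $y_1=P_C(x_1-\lambda F(y_0))$. For $n=1,2,\dots$, perform the following steps.

Step 1. With $v_n=x_n-\lambda F(y_{n-1})-y_n$, set

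$$T_n=\{z\in H:\langle v_n,z-y_n\rangle\le0\},\qquad x_{n+1}=P_{T_n}(x_n-\lambda F(y_n)).$$

Step 2. Set

$$C_{n+1}=\{z\in H:c(x_{n+1})+\langle c'(x_{n+1}),z-x_{n+1}\rangle\le0\},\qquad y_{n+1}=P_{C_{n+1}}(x_{n+1}-\lambda F(y_n)).$$

The projections exist, since $y_n\in T_n$ and, by (2.1), $C\subseteq C_{n+1}$. The next lemma contains everything we use about the iterates.

**Lemma 3.2** *Under (H2) and (H3), for all $n\ge2$ and $z\in C$,*

$$\langle x_n-x_{n+1},z-y_n\rangle\le\lambda\langle F(z),z-y_n\rangle, \tag{3.1}$$

$$\|x_{n+1}-y_n\|\le\lambda L\|y_n-y_{n-1}\|, \tag{3.2}$$

$$c(y_n)\le\frac{K_1}2\|x_n-y_n\|^2. \tag{3.3}$$

**Proof** Since $y_n=P_{C_n}(y_n+v_n)$ and $z\in C_n$, we have $\langle v_n,z-y_n\rangle\le0$. By Lemma 2.1 (iii),

$$x_n-x_{n+1}=\lambda F(y_n)+t_nv_n\quad\text{for some }t_n\ge0.$$

Hence $\langle x_n-x_{n+1},z-y_n\rangle\le\lambda\langle F(y_n),z-y_n\rangle$, and monotonicity gives (3.1).

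Lemma 2.1 (iii) also gives $y_n=P_{T_n}(x_n-\lambda F(y_{n-1}))$, so (3.2) follows from Lemma 2.1 (ii). Finally, (3.3) follows from $y_n\in C_n$ and the upper bound in (2.1). □

Since $y_n$ may lie outside $C$, we need a version of (1.1) for infeasible points.

**Lemma 3.3** *Under (H3) and (H4), for all $u\in S$ and $y\in H$,*

$$\langle F(u),u-y\rangle\le K_2\max\{c(y),0\}.$$

**Proof** We may assume $F(u)\ne0$. Then $u\in\partial C$, since otherwise $z=u-tF(u)$ would violate (1.1) for small $t>0$. Thus $c(u)=0$, and $g=c'(u)\ne0$ by (H4).

Take $s>\max\{c(y),0\}$ and put $d=y-u-sg/\|g\|^2$. By (2.1), $\langle g,d\rangle\le c(y)-s<0$, so $u+td\in C$ for small $t>0$. Now (1.1) gives $\langle F(u),d\rangle\ge0$, whence

$$\langle F(u),u-y\rangle\le-s\frac{\langle F(u),g\rangle}{\|g\|^2}\le s\frac{\|F(u)\|}{\|g\|}\le K_2s.$$

Let $s$ decrease to $\max\{c(y),0\}$. □

We can now prove the convergence theorem.

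**Theorem 3.4** *Suppose that Assumption 2.3 holds and that $\lambda>0$ satisfies*

$$\theta:=4\lambda^2L^2+\lambda K<1.$$

*Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge weakly to the same point of $S$. In particular, this holds for every $\lambda$ satisfying (1.4), because then $\theta<\frac49+\frac12<1$.*

**Proof** For $u\in S$ and $n\ge2$, put

$$E_n(u)=\|x_n-u\|^2+\|x_n-y_{n-1}\|^2,\qquad r_n=\|x_n-y_n\|^2+\|x_n-y_{n-1}\|^2.$$

Expanding the squares gives the identity

$$E_{n+1}(u)-E_n(u)+r_n=2\|x_{n+1}-y_n\|^2+2\langle x_n-x_{n+1},u-y_n\rangle.$$

By (3.2) and $\|y_n-y_{n-1}\|^2\le2r_n$, the first term on the right is at most $4\lambda^2L^2r_n$. By (3.1), Lemma 3.3 and (3.3), the second is at most $2\lambda\langle F(u),u-y_n\rangle\le\lambda Kr_n$. Therefore

$$E_{n+1}(u)\le E_n(u)-(1-\theta)r_n. \tag{3.4}$$

So $E_n(u)$ converges and $\sum r_n<\infty$. It follows that $\|x_n-u\|$ converges for every $u\in S$, that $x_n-y_n\to0$ and $x_n-x_{n+1}\to0$, and that $\{x_n\}$ and $\{y_n\}$ are bounded.

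Let $p$ be a weak cluster point of $\{x_n\}$, say $x_{n_k}\rightharpoonup p$. Then also $y_{n_k}\rightharpoonup p$. By (2.1) and (3.3),

$$c(p)+\langle c'(p),y_n-p\rangle\le c(y_n)\le\frac{K_1}{2}r_n.$$

Taking limits along $n_k$ here and in (3.1), we obtain $p\in C$ and $\langle F(z),z-p\rangle\ge0$ for all $z\in C$. Given $w\in C$, take $z=p+t(w-p)$ with $0<t\le1$, divide by $t$, and let $t\to0$. This gives $\langle F(p),w-p\rangle\ge0$, so $p\in S$.

If $p$ and $q$ are weak cluster points of $\{x_n\}$, then both lie in $S$, and so

$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Its limit equals both $2\langle p,p-q\rangle$ and $2\langle q,p-q\rangle$, which forces $p=q$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point $p\in S$. Hence $x_n\rightharpoonup p$ and $y_n\rightharpoonup p$. □

**Remark 3.5** In [7] the iteration stops if $x_{n+1}=y_{n+1}=y_n$. If it is continued instead, (3.2) gives $x_{n+2}=y_{n+1}=x_{n+1}$, and Step 2 then gives $y_{n+2}=y_{n+1}$. Both sequences stay constant from then on. So, under the hypotheses of Theorem 3.4, the stopping point belongs to $S$.

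The same proof shows that (H4) serves only to supply a bound on the step-size.

**Corollary 3.6** *Assume (H1)–(H3). For $u\in S$, let $\eta(u)=0$ if $F(u)=0$ and $\eta(u)=\|F(u)\|/\|c'(u)\|$ otherwise. If $\lambda>0$ and $4\lambda^2L^2+\lambda K_1\eta(u_0)<1$ for some $u_0\in S$, then $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $S$.*

**Proof** If $u\in S$ and $F(u)\ne0$, then $c(u)=0>\inf c$, so $c'(u)\ne0$. Hence $\eta(u)$ is finite, and the proof of Lemma 3.3 works with $\eta(u)$ in place of $K_2$. Thus (3.4) holds with $\theta$ replaced by $4\lambda^2L^2+\lambda K_1\eta(u)$.

The choice $u=u_0$ gives $\sum r_n<\infty$. For any $u\in S$ we have $0\le E_{n+1}(u)\le E_n(u)+\lambda K_1\eta(u)r_n$, so $E_n(u)$ converges. The rest of the proof of Theorem 3.4 is unchanged. □

## 4. Concluding remarks

We have derived the convergence theorem of Chen and Ye from three one-step inequalities, a bound for infeasible points, and one identity. Under their assumptions (H1)–(H4), the step-size range grows from (1.4) to all $\lambda>0$ with $4\lambda^2L^2+\lambda K<1$. We do not claim that this range is optimal.

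Chen and Ye ask how (H4) can be ensured. By Corollary 3.6, (H1)–(H3) alone give weak convergence for all sufficiently small $\lambda$. The threshold there depends on a solution, so choosing $\lambda$ in advance still requires an upper bound for $\eta$ at one point of $S$.
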